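# Limits of Dual Reuse in MRF Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fast-PD algorithm of Komodakis, Tziritas and Paragios reproduces the answer of α-expansion several times faster, by carrying dual variables from one max-flow to the next. We ask how large a speedup of this kind can be guaranteed. On a Potts grid with $n$ pixels, $k$ labels and integer potentials, α-expansion started at primal-dual gap $g$ can be run without any reuse in time $O(kgn\log^3 n)$. We show that no algorithm reproduces its answer polynomially faster, unless the Strong Exponential Time Hypothesis (SETH) fails even for Boolean formulas. This holds for a given initial labeling and cyclic label order, with 8-bit potentials, whenever $k\ge3$ and $g\le n$ scale as fixed powers of $n$. Saving every power of $\log n$ would already imply new circuit lower bounds. On general sparse graphs, the same lower bound holds with $g$ replaced by the total number of label changes. For dynamic grids with unit changes and gap at most one, $O(kn)$ time per frame suffices to track a local minimum by descent, and is optimal in the same sense. Finally, we show unconditionally that Fast-PD can need $\Omega(n)$ augmenting paths where α-expansion needs $O(1)$.

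**Key-words:** Fast-PD, α-expansion, Dynamic Markov Random Fields, Primal-Dual Gap, Lower Bounds

## 1 Introduction

In a Potts MRF, each node $p$ of a weighted graph receives a label $x_p\in\{1,\dots,k\}$, and the goal is to minimize

$$E(x)=\sum_p\theta_p(x_p)+\sum_{pq}w_{pq}[x_p\ne x_q].\tag{1}$$

All potentials $\theta_p(\cdot)$, $w_{pq}$ will be nonnegative integers. By a *grid MRF* we mean one on a rectangular 4-connected grid with all potentials in $\{0,\dots,255\}$. An edge of weight zero is treated as absent.

The α-expansion algorithm [8] lowers (1) through a series of max-flows. Since these resemble one another, several methods recycle information between them [6, 12, 14]. Fast-PD [14] recycles a dual solution, and obtains the answer of α-expansion 3–9 times faster in experiments. Its authors give two reasons for the gain. A small primal-dual gap should leave few augmenting paths [14, Theorem 4], and few label changes should leave the flow network almost intact [14, Lemma 1]. This suggests two questions:

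- Does a small gap guarantee that the max-flows of Fast-PD are cheap?
- Can any algorithm turn a small gap, or a small number of label changes, into a guaranteed polynomial speedup?

Both answers are negative, the second under a standard hypothesis.

**Augmenting paths:** On a chain whose energy never exceeds 6, Fast-PD can need $\Omega(n)$ augmentations in a max-flow where α-expansion needs at most 6 (Theorem 2). So the approximate bound of [14, Theorem 4] does not hold within any factor $o(n)$.

**Single MRFs:** Given an initial labeling of a grid MRF with gap $g\le n$, reproducing α-expansion takes time $(kgn)^{1\pm o(1)}$ under SETH (Theorem 3). Solving every max-flow from scratch is therefore optimal up to a subpolynomial factor. On general sparse graphs, the same is true with the number of label changes in place of $g$ (Theorem 4).

**Dynamic MRFs:** Suppose that each frame changes one potential of a grid MRF by one unit, and that a fixed dual solution certifies a gap of at most one throughout. Under SETH, tracking a local minimum by descent takes time $(kn)^{1\pm o(1)}$ per frame, even if only its energy is reported (Theorem 5).

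The closest earlier lower bounds concern dynamic graph problems. Dynamic max-flow needs almost linear time per update under SETH [5, 10], and there are further bounds for weight changes [11] and for dense graphs [15]. These reductions use nonplanar graphs, and the adversary edits the network directly. For planar graphs, conditional bounds of $n^{1/2-o(1)}$ are known for shortest paths and weighted matching [2], and of $n^{1-o(1)}$ for the diameter [4]. In our setting, α-expansion must generate the hard sequence of networks itself, while spending very little energy, and the bound must also gain the factor $k$. We know of no earlier bound of this kind for move-making algorithms.

We borrow three ideas: splitting the variables of a satisfiability instance [16], a thin grid with columns indexed by partial assignments [4], and reducing from general formulas to exclude polylogarithmic savings [1, 3].

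Sec. 2 reviews the primal-dual setting, and sec. 3 treats augmenting paths. Sec. 4 deals with single MRFs and sec. 5 with dynamic ones. We conclude in sec. 6. Appendices A and B complete the proofs for sec. 4.

## 2 Primal-dual expansion algorithms

A *$c$-expansion* of $x$ gives label $c$ to some set of nodes. A *$c$-iteration* replaces $x$ by a $c$-expansion of least energy, and keeps $x$ if none improves on it. Other ties may be broken arbitrarily. An *outer iteration* runs through $c=1,\dots,k$, and α-expansion stops after an outer iteration with no change. It then holds a *local minimum*, i.e. a labeling with no improving expansion. An algorithm *reproduces α-expansion* if, given an MRF and an initial labeling, it outputs the final labeling of some such run.

As in [14], a dual solution consists of balance variables $y_{pq}(a)=-y_{qp}(a)$, which we take to be integers. They define *heights* and *slacks*

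$$h_p(a)=\theta_p(a)+\sum_q y_{pq}(a),\qquad r_{pq}(a,b)=w_{pq}[a\ne b]-y_{pq}(a)+y_{pq}(b).$$

The balance variables cancel in the sum, so

$$E(x)=\sum_p h_p(x_p)+\sum_{pq}r_{pq}(x_p,x_q).\tag{2}$$

We put $\operatorname{gap}(x,y)=E(x)-\sum_p\min_a h_p(a)$. The dual is *feasible* if no slack is negative. In that case $0\le r_{pq}\le2w_{pq}$, and the gap bounds the excess of $E(x)$ over the optimum. Feasibility does not depend on $\theta$.

A feasible dual does bound the number of augmentations. This is a routine reparameterization argument (compare [13]).

**Theorem 1.** *If $y$ is feasible, a $c$-iteration at $x$ can be performed by a max-flow with at most $\operatorname{gap}(x,y)$ augmentations.*

*Proof.* Subtract from each $h_p$ its minimum. Let $z_p=1$ if $p$ takes label $c$, and $z_p=0$ otherwise. Node $p$ contributes $h_p(x_p)(1-z_p)+h_p(c)z_p$ to (2).

For an edge, let $A=r_{pq}(x_p,x_q)$, $B=r_{pq}(x_p,c)$ and $C=r_{pq}(c,x_q)$. The triangle inequality gives $A\le B+C$. With $A_1=\min(A,B)$ and $A_2=A-A_1$, the edge contributes

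$$A_1(1-z_p)+A_2(1-z_q)+(B-A_1)(1-z_p)z_q+(C-A_2)z_p(1-z_q).$$

All coefficients are nonnegative integers, so the total is the cut function of a network. The cut $z=0$ has capacity $\operatorname{gap}(x,y)$. □

Taking $y=0$ gives α-expansion *from scratch*, with at most $E(x)$ augmentations per max-flow.

Fast-PD instead uses a working dual, which need not be feasible. We only need its $c$-iteration at a constant labeling $a$. Nothing happens if $c=a$. Otherwise, let $f_{pq}=y_{pq}(c)-y_{pq}(a)$. The iteration has three steps:

1. On each edge with $|f_{pq}|>w_{pq}$, and on no other, $y_{pq}(c)$ is corrected so that $|f_{pq}|\le w_{pq}$. The value chosen will not matter.
2. A max-flow is computed. Arc $p\to q$ has capacity $w_{pq}-f_{pq}$. Node $p$ has source capacity $[h_p(a)-h_p(c)]^+$ and sink capacity $[h_p(c)-h_p(a)]^+$.
3. The net flow from $p$ to $q$ is added to $y_{pq}(c)$. Nodes reachable from the source in the residual network take label $c$.

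By (2), the cut capacities equal the energies of the $c$-expansions up to a constant. A run from a constant labeling starts with $y=0$. When a new frame changes only $\theta$, both $x$ and $y$ are carried over.

Our conditional bounds start from satisfiability of formulas with $N$ variables, binary AND/OR gates, and $s\ge N$ leaves labeled by literals. All algorithms in the hypotheses below are deterministic. We will derive two consequences:

- **(A)** For some $\delta>0$, formula satisfiability can be decided in time $s^{O(1)}2^{(1-\delta)N}$.
- **(B)** $\mathrm{NTIME}[2^{O(N)}]$ is not contained in non-uniform $\mathrm{NC}^1$.

Statement (A) would refute SETH, which excludes such an algorithm already for CNF formulas. Statement (B) would be a major new circuit lower bound. By [3, sec. 6], it follows if, for every constant $C$, satisfiability of formulas of size $N^C$ can be decided in time $O(2^N/N^C)$.

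## 3 The gap and the number of augmenting paths

The argument for [14, Theorem 4] treats the corrections in step 1 as negligible. However, they can break a single long flow path into $\Omega(n)$ pieces.

**Theorem 2.** *Let $n\ge4$ be even. The following hold for every choice of augmenting paths.*

*(a) There is a three-label chain with $n$ nodes, and a constant initial labeling of energy 4, on which Fast-PD has gap zero throughout one inner iteration and needs at least $(n-2)/12$ augmentations in the next.*

*(b) For every $k\ge3$ there is a dynamic chain with $n$ nodes, alternating between two frames that differ only at its end nodes, on which Fast-PD (from a constant labeling) needs at least $(k-2)(n-2)/12$ augmentations in every frame after the first.*

*In both cases, computing the same moves from scratch takes at most 6 augmentations per max-flow.*

*Proof.* Edge $j=(j,j+1)$ has weight 2 for odd $j$ and weight 3 for even $j$. Nodes $2,\dots,n-1$ have $\theta=0$.

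Suppose a $c$-iteration starts at a constant labeling with $f_j=3$ on all edges. Step 1 moves the odd edges into $[-2,2]$ and leaves the even edges alone. For each even $j$, node $j+1$ then has source capacity $f_j-f_{j+1}\ge1$, node $j$ has sink capacity $f_j-f_{j-1}\ge1$, and arc $j+1\to j$ has capacity 6. So the max-flow has value at least $(n-2)/2$. Every augmenting path uses a chain edge and so carries at most 6 units. Hence there are at least $(n-2)/12$ augmentations. The case $f_j=-3$ is symmetric. Call such an iteration *expensive*.

(a) Visit the labels in the order $a,c,b$, and start from the constant labeling $a$. Listing values for $(a,b,c)$, let $\theta_1=(2,3,0)$ and $\theta_n=(2,0,4)$.

The first $c$-iteration sends 2 units from node 1 to node $n$ and changes no label. The $b$-iteration sends 1 unit the other way. All nodes remain reachable from the source, so they take label $b$. Now $y=(0,-1,2)$ on every edge. The heights are $(2,2,2)$ at node 1, $(2,1,2)$ at node $n$, and zero elsewhere. So the gap is zero, and the next $a$-iteration changes nothing. The $c$-iteration after it has $f_j=3$ and is expensive.

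(b) Visit $a$, then $b$, then $k-2$ labels with identical potentials, each denoted by $c$. Start from the constant labeling $a$, and use:

| frame | $\theta_1$ | $\theta_n$ |
|---|---|---|
| odd | $(2,3,0)$ | $(2,2,4)$ |
| even | $(2,3,5)$ | $(4,2,0)$ |

Frame 1 ends at label $a$ with $y=(0,0,2)$ on all edges.

In an even frame, the $b$-iteration moves the whole chain to $b$ and ends with $y(b)=-1$. It sends one unit in frame 2 and none in later frames. Each $c$-iteration then has $f_j=3$ and is expensive. No $c$-expansion improves the energy, since the gain of 2 at node $n$ is lost at node 1 or on a cut edge. All source arcs are therefore saturated, and afterwards $h_p(c)\ge h_p(b)$ for all $p$. Both sides sum to 5, so equality holds everywhere. This forces $y(c)=-3$ on all edges. The second outer iteration changes nothing.

In the following odd frame, the $a$-iteration has a source arc at node $n$ and no sink arc, so the chain returns to $a$. The $b$-iteration does nothing. Each $c$-iteration has $f_j=-3$ and is expensive. The same argument, with both sums equal to 4, shows that it changes no label and restores $y(c)=2$. The pattern then repeats.

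The energy never exceeds 6, so the last claim follows from Theorem 1. □

Theorem 1 avoids this behavior by always restarting from one feasible dual. It still scans the whole graph in each iteration, and we show next that this cost is essentially unavoidable.

## 4 Limits of efficiency for single MRFs

Fix constants $\kappa\ge0$ and $0<\gamma\le1$, and let $\sigma=1+\kappa+\gamma$.

**Theorem 3.** *Consider grid MRFs with $n$ pixels and $k\le2+n^\kappa$ labels, given with an initial labeling and a feasible dual of gap at most $n^\gamma$. On these inputs, α-expansion can be run from scratch in time $O(n^\sigma\log^3n)$. If it can be reproduced in time $O(n^{\sigma-\varepsilon})$ for some $\varepsilon>0$, then (A) holds and SETH is false. If it can be reproduced in time $O(n^\sigma/\log^Cn)$ for every $C$, then (B) holds.*

For the upper bound, note that there are at most $n^\gamma+1$ outer iterations. Each max-flow is a directed planar problem with multiple sources and sinks, which can be solved in time $O(n\log^3n)$ [7].

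The case $\kappa=0$, $\gamma=1$ gives a quadratic bound with three labels. Three cannot be lowered to two, since for two labels submodularity makes the first outer iteration end at a global minimum.

For the lower bound, take a formula $F$ and divide its variables into *space*, *label* and *time* variables. The $P$ assignments $\pi$ to the space variables will be laid out along the grid. The assignments to the label variables are identified with the *test labels* $c=3,\dots,k$. The $T$ assignments $\tau$ to the time variables will be visited one per outer iteration. A single $c$-iteration will then decide whether $F(\pi,c,\tau)$ is true for some $\pi$.

### 4.1 From a formula to a maze

We first draw the classical series-parallel network of $F$ on a lattice. A *down arc at level $i$* has the form $(i-1,j)\to(i,j)$. A *right arc* has the form $(i,j)\to(i,j+1)$.

**Lemma 1.** *There is a set of down and right arcs on $\{0,\dots,s\}\times\{1,\dots,s\}$, with one marked down arc at each level $i$ representing leaf $i$, such that $F$ is true exactly when some path from row 0 to row $s$ avoids the marked arcs of all false leaves.*

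*Proof.* We build inductively a network from $(0,1)$ to $(s,m)$, for some $m\le s$. A leaf is a single marked arc. For $F_1\wedge F_2$, translate the second network so that it starts where the first ends.

For $F_1\vee F_2$, with dimensions $(s_1,m_1)$ and $(s_2,m_2)$, put $m=m_1+m_2$. Shift the first network right by $m_2$ and the second down by $s_1$. Join $(0,1)$ to their starting points along row 0 and column 1. Join their end points to $(s,m)$ along column $m$ and row $s$. The two branches meet only at $(0,1)$ and $(s,m)$.

These are series and parallel compositions, so the terminals are connected exactly when $F$ is true. By induction, right arcs lead from $(0,1)$ to every network vertex in row 0, and from every network vertex in row $s$ to $(s,m)$. Any path from row 0 to row $s$ thus extends to one between the terminals. □

Place $P$ copies side by side, one for each $\pi$, using $J=sP$ columns. For a test label $c$, delete from copy $\pi$ the marked arcs of those space and label leaves that are false under $(\pi,c)$. Call the result $M_c$. The marked arcs of time leaves are called *gates*. They are the same for all $c$.

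For $b\in\{1,2\}^s$, a *$b$-path* runs from row 0 to row $s$ and uses a gate at level $i$ only if $b_i=1$. Let $b(\tau)_i=1$ if leaf $i$ is a time leaf that is true under $\tau$, and $b(\tau)_i=2$ otherwise. Then

$$M_c\text{ has a }b(\tau)\text{-path}\iff F(\pi,c,\tau)\text{ is true for some }\pi.\tag{3}$$

### 4.2 From a maze to an MRF

We specify an MRF through its weights, balance variables and heights, by setting $\theta_p=50+h_p-\sum_qy_{pq}$. The constant 50 is ignored from now on.

A label is *forbidden* at a pixel by giving it height 100. All other labels are *allowed*, and have height zero unless stated otherwise. A labeling is *admissible* if it uses only allowed labels. In all our grids, $\sum_qw_{pq}\le38$, and an allowed height at $p$ plus $2\sum_qw_{pq}$ is at most 77. So replacing a forbidden label by an allowed one always lowers (2), and a best expansion of an admissible labeling is admissible. We will also have $|y_{pq}|\le w_{pq}$, so all $\theta_p$ lie in $\{0,\dots,255\}$.

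The *array* has $2s$ rows and $J+1$ columns, and all its edges have weight 6. Row $2i-1$ is *wire $i$*, and row $2i$ is *spacer $i$*. Label 1 is forbidden on spacers, and test labels are forbidden in column $J+1$. Let $v_i$ be the last pixel of wire $i$, and let $o$ be the first pixel of spacer $s$.

The following edges are *open for $c$*:

- every horizontal edge of a spacer;
- the edge of wire $i$ between columns $j$ and $j+1$, if $M_c$ contains $(i-1,j)\to(i,j)$ (this edge is called a gate if the arc is one);
- the edge between spacer $i$ and wire $i+1$ in column $j+1$, if $M_c$ contains $(i,j)\to(i,j+1)$.

Orient horizontal edges from left to right, and vertical edges from the wire to the spacer. For a test label, set $y_{pq}(c)=6$ if $pq$ is open for $c$, and $y_{pq}(c)=4$ otherwise. The remaining values are in the table below.

This dual is feasible, and all its slacks are even. A pair of distinct labels $(a,a')$ has zero slack exactly when $y_{pq}(a)=6$ and $y_{pq}(a')=0$, which gives the last column.

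| edge | $y_{pq}(1)$ | $y_{pq}(2)$ | distinct pairs of zero slack |
|---|---|---|---|
| horizontal, not a gate | 0 | 0 | $(c,1)$ and $(c,2)$, if open for $c$ |
| gate | 0 | 2 | $(c,1)$ |
| vertical | 6 | 0 | $(1,2)$; also $(c,2)$, if open for $c$ |

Call a labeling of the array *tight* if it is admissible and all its slacks vanish. Let $x(b)$ give label $b_i$ to wire $i$ and label 2 to all spacers. Every $x(b)$ is tight, so whole wires can switch between labels 1 and 2 at no cost.

**Lemma 2.** *Let $x$ be tight, and let $b_i$ be the label of $v_i$. Then either $x=x(b)$, or $x_o$ is a test label $c$ and $M_c$ has a $b$-path. Conversely, if $M_c$ has a $b$-path, then $x(b)$ has a tight $c$-expansion that gives label $c$ to $o$.*

*Proof.* By the table, the label along a row can change only from a test label to 1 or 2. Each row is therefore a possibly empty prefix of one test label, followed by a nonempty constant run of 1 or 2. No vertical edge in column 1 is open. So either all prefixes are empty, and $x=x(b)$, or all rows begin with the same test label $c$.

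In the second case, wire $i$ and spacer $i$ have the same prefix length $\lambda_i$, because no edge between them is open. The edges between spacer $i$ and wire $i+1$ have zero slack exactly when $\lambda_i\le\lambda_{i+1}$ and $M_c$ contains the right arcs from $(i,\lambda_i)$ to $(i,\lambda_{i+1})$. The edge ending the prefix of wire $i$ has zero slack exactly when $M_c$ contains $(i-1,\lambda_i)\to(i,\lambda_i)$, with $b_i=1$ if that arc is a gate. Together these arcs form a $b$-path.

For the converse, let $\lambda_i$ be the column of the path's down arc at level $i$, and give label $c$ to the corresponding prefixes. The same conditions show that the result is tight. □

Thus a reward of one unit for moving $o$ to a test label can be collected exactly when (3) holds. Appendix A completes the proof of Theorem 3. It makes α-expansion step through all the vectors $b(\tau)$ by itself, and records whether the reward was ever collected.

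### 4.3 Few label changes

Switching a wire costs little energy but relabels many pixels. One may therefore still hope for a speedup when labels rarely change, which is the case addressed by the incremental graph construction of [14]. On general sparse graphs this fails too.

**Theorem 4.** *Consider Potts MRFs with $n$ nodes and edges in total, $k\le2+n^\kappa$ labels and potentials of size $O(n)$. Suppose an algorithm reproduces α-expansion on all of them, and takes time $O(n^{\sigma-\varepsilon})$, for some $\varepsilon>0$, whenever α-expansion makes at most $n^\gamma$ single-node label changes in its entire run. Then (A) holds. If the time bound is $O(n^\sigma/\log^Cn)$ for every $C$, then (B) holds.*

The proof is in appendix B. The exponent is again attained from scratch, since such a run has $O(n^{\kappa+\gamma})$ max-flows, each solvable in time $n^{1+o(1)}$ [9].

## 5 Dynamic MRFs

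In the *tracking problem* we are given a grid MRF, a labeling $x^0$ and a feasible dual $y$ with gap zero. Each frame $t$ changes one value $\theta_p(a)$ by $\pm1$, giving a new energy $E_t$. The algorithm must report $E_t(x^t)$, where $x^t$ is any local minimum of $E_t$ with

$$E_t(x^t)\le E_t(x^{t-1}).\tag{4}$$

It need not output $x^t$, nor follow α-expansion. We promise that $x^{t-1}$ has gap at most 1 in frame $t$, always measured against the original $y$.

**Theorem 5.** *The tracking problem can be solved in time $O(kn)$ per frame. Fix $\kappa\ge0$, let $k\le2+n^\kappa$, and allow any polynomial preprocessing time. An amortized time of $O(n^{1+\kappa-\varepsilon})$ per frame, for some $\varepsilon>0$, implies (A). An amortized time of $O(n^{1+\kappa}/\log^Cn)$ for every $C$ implies (B).*

*Proof.* For the upper bound, run α-expansion from $x^{t-1}$ using Theorem 1. There are at most two outer iterations, and at most one augmentation per max-flow.

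For the lower bound, take the array with $h_o(c)=2$ for all test labels, and start at $x(1,\dots,1)$. For each $\tau$, put $b=b(\tau)$ and issue these frames:

1. For each $i$ in turn, raise $h_{v_i}(3-b_i)$ from 0 to 2 in two frames.
2. Raise $h_o(2)$ from 0 to 3 in three frames. In the last of these, the *reading frame*, compute the gap from the reported energy.
3. If that gap is zero, stop and declare $F$ satisfiable. Otherwise undo the changes in reverse order.

We claim that $x^t$ has gap zero outside reading frames. In a reading frame, its gap is zero if some $M_c$ has a $b$-path, and one otherwise. Note that any labeling of gap at most 1 is tight, because slacks are even. Also, by (4), there is nothing to check in a frame where $x^{t-1}$ still has gap zero, apart from the reading frame.

In step 1, $x^{t-1}$ can acquire a positive gap only when a height at $v_i$ rises from 0 to 1, and its gap is then 1. Any labeling of gap 1 in that frame has $x_o=2$. By Lemma 2, it equals some $x(b')$ with $b'_i\ne b_i$. Switching wire $i$ improves it, so it is not a local minimum. Hence $x^t$ has gap zero.

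The first two frames of step 2 preserve gap zero. In the reading frame, $x^{t-1}$ and $x^t$ have gap at most 1. So $x^t$ is tight and has label $b_i$ at each $v_i$. If no $M_c$ has a $b$-path, Lemma 2 gives $x^t=x(b)$, whose gap is 1. Otherwise $x(b)$ has an improving expansion. Then $x^t\ne x(b)$, so $x^t_o$ is a test label and the gap is zero.

The changes are undone only when there is no $b$-path. Then $x(b)$ is the unique labeling of gap zero while $h_o(2)$ is lowered. Lowering the heights at the $v_i$ also preserves gap zero. This proves the claim, and shows that the promise is kept. By (3), the procedure decides satisfiability with at most $(4s+6)T$ frames.

Let preprocessing take time $O(n^\gamma)$, where now $\gamma\ge1$. Put $\sigma=1+\kappa+\gamma$ and $Z=2^{N/\sigma}$. Use $\lfloor\kappa N/\sigma\rfloor$ label variables and $\lfloor\gamma N/\sigma\rfloor$ time variables, so that

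$$Z\le P\le4Z,\qquad k-2\le Z^\kappa,\qquad T\le Z^\gamma.\tag{5}$$

Then $Z\le n=O(s^2Z)$. Suppose the algorithm saves a factor $\psi(n)$, equal to $n^\varepsilon$ (we may assume $\varepsilon<1$) or to $\log^Cn$. The frames take total time

$$s^{O(1)}\,2^N/\psi(Z),\tag{6}$$

where the exponent of $s$ does not depend on $\psi$. Construction and preprocessing take time $s^{O(1)}2^N/Z$. For $\psi=n^\varepsilon$, this gives (A) with $\delta=\varepsilon/\sigma$. For $\psi=\log^Cn$ we have $\psi(Z)=(N/\sigma)^C$, and letting $C$ grow gives (B). □

## 6 Conclusions

Under SETH, no reuse of flows or dual variables can guarantee a polynomial speedup over α-expansion from scratch while returning the same answer. This holds for single and dynamic Potts grids, even when a feasible dual with small gap is supplied. Fast-PD itself can need $\Omega(n)$ times as many augmentations as the method it accelerates. These are worst-case statements, and they do not dispute the experiments of [14].

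Two questions remain. Our static bound does not cover algorithms that may return any local minimum. Also, Theorems 3 and 4 use different instances, so a polynomial speedup may still be possible on a planar grid that has both a small gap and few label changes.

## Appendix A: Proof of Theorem 3 about reproducing α-expansion on grids

List the time assignments as $\tau_1,\dots,\tau_T$. Put $b^t=b(\tau_t)$ and $b^0=(1,\dots,1)$. In the array, set $h_o(2)=1$ and $h_{v_i}(2)=1$ for all $i$. We attach two kinds of parts.

**Tapes.** Extend each wire to the right by $2T$ pixels that allow only labels 1 and 2. Directly below each extension, place a path of $2T$ *cells*, followed by an end pixel that allows only label 3. This path is the *tape* of the wire. All these horizontal edges have weight 6.

The *target* of cell $j$ is label 1 for odd $j$ and label 2 for even $j$. A cell allows only its target, with height 0, and label 3, with height 7. It has *fired* if it holds its target.

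On tape $i$, cell $2t-1$ is *coupled* if $(b_i^{t-1},b_i^t)=(2,1)$, and cell $2t$ is coupled if $(b_i^{t-1},b_i^t)=(1,2)$. A coupled cell is joined to the wire pixel above it by an edge of weight 2. The targets of the coupled cells thus alternate $2,1,2,\dots$ along a tape. We set $y=0$ on all the new edges.

**Flag.** To the left of $o$, place a pixel $\phi$ that allows only labels 1 and 2, with $h_\phi(1)=0$ and $h_\phi(2)=25$. The edge $o\phi$ has weight 26, with $y_{o\phi}(1)=y_{o\phi}(2)=0$ and $y_{o\phi}(c)=26$ for test labels. Its only admissible pair of nonzero slack is $(2,1)$, which has slack 26.

All other grid edges have weight zero, and all other pixels allow only label 2. The dual is feasible.

In *state $t$*, each wire $i$ (with its extension) has label $b_i^t$, the spacers and the flag have label 2, and exactly the first $2t$ cells of each tape have fired. The initial labeling is state 0. We need three lemmas.

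**Lemma A.1.** *For $1\le t\le T$, a 1-iteration followed by a 2-iteration takes state $t-1$ to state $t$. These iterations leave state $T$ unchanged.*

*Proof.* Consider the $a$-iteration, where $a\in\{1,2\}$. Spacers cannot change. Moving the flag to label 1 costs $26-25>0$.

The tape neighbors of a cell with target $a$ cannot take label $a$, so they stay fixed. The first unfired cell, if there is one, has target $a$. Firing it saves 7, cuts one more tape edge at cost 6, and does not increase the cost of a coupling edge. Firing any later cell saves at most $7+2$ and cuts two more tape edges at cost 12. So exactly the first unfired cell fires, whatever the wire does.

The vertical array edges have zero slack for both wire labels, so the wires can now be treated separately. Take a wire whose label is not $a$. Suppose a nonempty proper subset of it moves, consisting of $\ell$ maximal intervals. This creates at least $\ell$ horizontal edges with labels 1 and 2 at their ends, each of slack at least 4. Each interval saves at most 2 on coupling edges, because the fired coupled cells alternate in label, and at most 1 at $v_i$. Such a move is therefore worse than staying.

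It remains to compare the two constant labelings of the wire. Let $n_1$ and $n_2$ count its fired coupled cells with targets 1 and 2. The cost at label 2 minus the cost at label 1 is $1-2(n_2-n_1)$. So the wire strictly prefers the target of its last fired coupled cell, or label 1 if there is none. It therefore switches exactly when the newly fired cell is coupled. □

**Lemma A.2.** *Let $c$ be a test label and $t\ge1$. In state $t$, the $c$-iteration gives label $c$ to $o$ if $F(\pi,c,\tau_t)$ is true for some $\pi$. Otherwise it changes nothing.*

*Proof.* Test labels are forbidden at the flag, at the $v_i$ and on the wire extensions. The array and the tapes can thus be treated separately.

A tape can change only if $c=3$, by returning fired cells to label 3. Each such cell pays 7, and no coupling edge gets cheaper. The fired cells form a prefix, so every tape edge that becomes uncut has a returning cell as its left end. At most 6 is therefore saved per returning cell, and the tapes do not change.

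In the array, the change of energy is the total new slack, minus 1 if $o$ moves. Slacks are even, so the change is negative exactly when the result is tight and $o$ moves. Now apply Lemma 2 and (3). □

**Lemma A.3.** *If $o$ ever receives a test label, the final label of the flag is 1.*

*Proof.* The pixel $o$ can lose its test label only to another test label or in a 2-iteration. A label has changed, so another outer iteration takes place. Its 1-iteration moves the flag to label 1, saving 25.

From then on, only a 2-iteration could move the flag or take $o$ off the test labels. Moving the flag alone costs 25. Moving $o$ costs at least 26 in heights and in slack on $o\phi$, whether or not the flag moves too. It saves at most 24 on the two array edges at $o$. So any 2-expansion that moves $o$ or $\phi$ is improved by leaving both in place. □

*Proof for Theorem 3.* If $F$ is unsatisfiable, Lemmas A.1 and A.2 show that the run passes through states $0,\dots,T$ and stops with the flag at label 2. If $F$ is satisfiable, the run follows these states until $o$ receives a test label, and by Lemma A.3 the flag ends at label 1. This holds for every way of breaking ties. One pixel of the output therefore decides satisfiability.

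The construction fits in a rectangle of $2s(sP+2T+3)$ pixels. All minimum heights are zero. In state 0, the active heights sum to $26+14sT$. The only nonzero slacks are on the coupling edges, of which there are at most $sT$. Hence the gap is at most $26+16sT$.

Put $Z=2^{N/\sigma}$ and split the variables as for (5), now with the constants $\kappa,\gamma$ of Theorem 3. Pad the grid to $n=\Theta(s^DZ)$ pixels, where $D$ is a sufficiently large constant depending only on $\gamma$. Since $T\le Z^\gamma\le Z$, the construction fits, the gap is at most $n^\gamma$, and $k\le2+n^\kappa$.

Writing down the instance takes time $s^{O(1)}Z^{1+\kappa}=s^{O(1)}2^N/Z^\gamma$. An algorithm with running time $O(n^\sigma/\psi(n))$ thus decides $F$ within the bound (6), where for $\psi=n^\varepsilon$ we may assume $\varepsilon<\gamma$. Statements (A) and (B) follow as in sec. 5. □

## Appendix B: Proof of Theorem 4 about runs with few label changes

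We modify the instance of appendix A so that the array stays at label 2 while the gates are operated from outside.

Remove the wire extensions and their tapes, and forbid label 1 throughout the array. Set $y_{pq}(2)=0$ on every gate. For each level $i$, add two *hubs* $u_i$ and $u_i'$. A hub allows only label 1, with height 0, and label 2, with height 1.

For every gate $pq$ at level $i$, add edges $pu_i$ and $qu_i'$ of weight 2. On both, oriented towards the hub, let $y(1)=0$ and let $y=2$ for all other labels. Also lower $h_q(c)$ by 2 for every test label $c$.

Each hub starts at label 1 and gets its own tape, whose coupled cells are all joined directly to the hub. Choose the coupled cells as in appendix A, so that for $t\ge1$ the hub $u_i$ follows the sequence $b_i^t$ and $u_i'$ follows $3-b_i^t$. The hubs have large degree, so we replace the forbidden height 100 and the constant 50 by sufficiently large values of size $O(n)$.

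**Lemma B.1.** *Suppose the array has label 2, and each pair $u_i,u_i'$ has labels $b_i,3-b_i$. Then moving an admissible set $S$ of array pixels to a test label $c$ changes the energy by the same amount as it does at $x(b)$ in appendix A.*

*Proof.* On a new edge between the array and a hub, the pairs $(2,1)$, $(2,2)$ and $(c,1)$ have slack zero, and $(c,2)$ has slack 2. For a gate $pq$ at level $i$, the two new edges and the lowered height therefore contribute

$$2[b_i=2][p\in S]+\bigl(2[b_i=1]-2\bigr)[q\in S]=2[b_i=2]\bigl([p\in S]-[q\in S]\bigr).$$

The modified gate itself has slack 12 if only $q$ is in $S$, and zero otherwise. The total is $2[b_i=2]$ if only $p$ is in $S$, it is $12-2[b_i=2]$ if only $q$ is, and it is zero in the other two cases. These are the slacks of the original gate. On every other horizontal edge, the slacks do not depend on the wire label.

On a vertical edge with wire pixel $p$ and spacer pixel $q$, the original slack depends on the wire label only when $q\in S$ and $p\notin S$. It is then $y_{pq}(c)$ at wire label 1 and $6+y_{pq}(c)$ at wire label 2. So the two energy changes agree on every set $S$ that has no such edge. **The lemma must be restricted to these sets.** For any other $S$, both changes are at least $4-1>0$, because every edge or gate contributes a nonnegative amount and only $o$ carries a reward. Hence the two instances have the same improving sets, with the same gains, which is all that we use. □

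*Proof for Theorem 4.* While the array has label 2, its edges to the hubs have zero slack for both hub labels. Each hub thus behaves as a wire of one pixel, and the proof of Lemma A.1 applies. Since the improving sets in the array are unchanged, so does the proof of Lemma A.2. The edges at $o$ and $\phi$ are as before, so Lemma A.3 holds too. The final label of the flag again decides satisfiability.

If $F$ is unsatisfiable, only tape cells and hubs change label. There are $2s$ tapes, each with $2T$ firings and at most $T$ switches of its hub. This makes at most $6sT$ label changes.

The graph has $O(s^2P+sT)$ nodes and edges. Choose the parameters as in appendix A, and pad with isolated nodes that allow only label 2, so that $6sT\le n^\gamma$. Run the assumed algorithm up to its time bound. If it does not finish, $F$ is satisfiable. If it does, read the flag. The total time is bounded by (6), which gives (A) and (B). □
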